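\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,hyperref}
\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\bh}{\textnormal{BH}}
\newcommand{\PP}[1]{\textnormal{Pr}\left\{#1\right\}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE\bf When only discoveries may speak:\\
false discovery rate control on silent sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Query-Test-Exchange (QuTE) algorithm for multiple testing on a graph, every sensor transmits before anything has been discovered. This paper asks what is possible without the query. We call an algorithm silent if a sensor may transmit, to its neighbors only, once it has rejected its own hypothesis. We give a silent algorithm that sends one message per discovery and controls the global false discovery rate (FDR) on every graph, for independent $p$-values. In the two-group model it approaches the power of the Benjamini-Hochberg procedure on expanders and on two-dimensional grids of large constant degree, where each message is a single bit. We then find the exact price of silence. Let $q$ be the fraction of hypotheses rejected by the centralized oracle. On an unknown Erd\H{o}s-R\'enyi graph of mean degree $\lambda$, the optimal power of a silent algorithm is $\theta$ times the oracle power, where $\theta$ is the largest solution of $\theta=1-e^{-\lambda q\theta}$. Among graphs of maximum degree $\Delta$, known or unknown, the threshold for positive power is $(\Delta-1)q=1$. Both limits are reached by a form of invasion percolation that controls the FDR in finite samples and knows neither the graph nor the model.
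\end{abstract}

\section{Introduction}

Work on controlling the false discovery rate (FDR) in sensor networks began with the broadcast model, in which every transmission reaches every sensor~\cite{ES,RV}. In that model, Ermis and Saligrama~\cite{ES} implemented the Benjamini-Hochberg (BH) procedure~\cite{BH} with a number of messages that scales with the number of signals. Ramdas, Chen, Wainwright and Jordan~\cite{qute} moved to general graphs. In their QuTE algorithm, each agent collects the $p$-values of its neighbors, tests them, and returns its verdicts. Later work reduced the traffic to logarithmically many bits per node~\cite{PX1} and studied power in networks with a central node~\cite{PX2,P26}. In all of these graph algorithms, every sensor transmits, whether or not there is anything to find.

The application described in~\cite{qute} suggests a stricter rule. There, a low-power sensor contacts the distant server only to report a discovery. Suppose that the same rule governs its contact with its neighbors, so that a sensor can only listen until it rejects its own hypothesis. Can such a network still make a useful number of discoveries?

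The difficulty is that an agent who has heard nothing must, on average, test at about the Bonferroni level. Almost every discovery therefore has to be set off by a neighboring one. An agent with a large $p$-value can pass information along, but only by making a discovery that is probably false. Communication and inference thus draw on the same error budget.

We give two answers. The first is a simple \emph{cascade} algorithm, in which each discovery raises the thresholds of its neighbors. It controls the FDR on every graph, and it approaches the power of BH on well-connected graphs whose degree does not grow with the network. QuTE needs some agent to collect a constant fraction of all the $p$-values before its limiting power is even positive. The second answer, which is our main result, is the exact optimal power on sparse Erd\H{o}s-R\'enyi graphs. The best that can be done is to match the giant component of the subgraph induced by the oracle's discoveries. Paying for relays with false discoveries does not improve on this, and when there is no giant component the power is zero. As far as we know, this problem has not been posed before.

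Several ingredients are borrowed. Earning error budget with each discovery comes from alpha-investing and online FDR control~\cite{FS,JM}, as does the leave-one-out style of our first proof. Passing budget along edges is the graphical approach to family-wise error~\cite{Bretz}; the FDR procedures of this kind that we know of test in a fixed order or along an acyclic graph~\cite{addis,dagger}. Our optimal algorithm combines invasion percolation~\cite{WW} with the use of large $p$-values as decoys~\cite{BC,LF}, and is analyzed with an exponential supermartingale in the manner of~\cite{KR}. The STAR procedure~\cite{star} also finds structured rejection sets by masking, but it is centralized and shrinks its set from the full collection.

Section~\ref{sec:back} sets up the problem. Section~\ref{sec:cascade} presents the cascade, and Section~\ref{sec:inv} presents the optimal algorithm together with the matching impossibility results. Section~\ref{sec:ex} evaluates the formulas in an example, and Section~\ref{sec:ext} discusses extensions. The theorems are proved in the appendices.

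\section{Background and problem setup}\label{sec:back}

Let $G$ be an undirected graph on the agents $1,\dots,N$. We write $i\sim j$ for adjacency and $d_i$ for the degree of $i$. Agent $j$ has one hypothesis and one $p$-value $P_j$. If the hypothesis is null, then $\PP{P_j\le u}\le u$ for all $u\ge0$.

\subsection{False discovery rate}

Let $\R$ be the set of agents who reject, let $R=|\R|$, and let $V$ count the nulls in $\R$. Then $\fdr=\EE{V/\max(R,1)}$. Fix $\alpha\in(0,1)$. We call an algorithm \emph{valid} if $\fdr\le\alpha$ on every graph whenever the $p$-values are independent, whatever the positions and distributions of the non-nulls.

\subsection{Centralized benchmarks}

We measure power in the two-group model. Independently of each other and of the graph, hypotheses are null with probability $\pi_0\in(\alpha,1)$ and non-null with probability $\pi_1=1-\pi_0$. Null $p$-values are uniform. Non-null $p$-values have a CDF $F_1$ whose density $f_1$ is continuous and nonincreasing on $(0,1)$, with $f_1(0+)=\infty$ and $f_1(1-)=0$. One-sided tests of a Gaussian mean, as simulated in~\cite{qute}, are an example. The marginal CDF is $F(t)=\pi_0t+\pi_1F_1(t)$, with density $f$. The model stays fixed as $N\to\infty$, and ``whp'' means with probability tending to one.

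\begin{definition}[Power]
An algorithm attains power $\beta$ if, for every $\epsilon>0$, whp $R-V\ge(\beta-\epsilon)\pi_1N$.
\end{definition}

We ask for a guarantee in probability because expected power can be inflated by occasionally rejecting everything.

The ratio $F(t)/t$ decreases strictly from $\infty$ to $1$. Hence for $a\in(0,\pi_0)$ the equation $\pi_0t=aF(t)$ has a unique solution $t_a\in(0,1)$, which is continuous in $a$. Put
\[
q_a=F(t_a),\qquad \beta_a=F_1(t_a)=(1-a)q_a/\pi_1 .
\]
The centralized oracle rejects the $p$-values below $t_\alpha$, which form a fraction $q_\alpha$ of the total, and it has power $\beta_\alpha$~\cite{GW,SC}. BH rejects a fraction $q_\bh$, the positive solution of $F(\alpha q)=q$, and has the smaller power $\beta_\bh=F_1(\alpha q_\bh)$~\cite{GW}.

\subsection{Communication protocol}

\begin{definition}[Silent algorithm]
Time proceeds in synchronous rounds. Agent $j$ starts with $N$, its index $j$, its $p$-value and private random coins. In any round it may irrevocably reject its hypothesis. It then learns who its neighbors are, and may send them arbitrary messages from then on. Until it rejects, it sends nothing.
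\end{definition}

We do not limit the number of rounds or the length of messages. Our impossibility results also cover algorithms designed with knowledge of $F$ and of the distribution of the graph. Our algorithms use neither. Note that when all hypotheses are null, a valid silent algorithm sends no message at all with probability at least $1-\alpha$.

\section{The cascade algorithm}\label{sec:cascade}

For a set $A$ of agents, define
\[
\tau_j(A)=\frac{\alpha}{N}+\sum_{i\in A:\ i\sim j}\frac{\alpha}{d_i+1}.
\]
Every agent starts with the threshold $\alpha/N$, and the following steps are repeated until nothing changes.
\begin{itemize}
\item \textbf{Test}: An agent rejects if its $p$-value is at most its current threshold.
\item \textbf{Announce}: An agent $i$ who has just rejected broadcasts $d_i$, once. Each neighbor adds $\alpha/(d_i+1)$ to its threshold.
\end{itemize}
Thus $\R_0=\emptyset$ and $\R_{k+1}=\{j:P_j\le\tau_j(\R_k)\}$, and these sets increase to $\R$. On a regular graph of known degree, the announcement is a single bit.

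\begin{theorem}\label{thm:cascade}
The cascade algorithm is valid.
\end{theorem}

The proof is in Appendix~\ref{app:cascade}. No correction is needed for cycles in the graph, or for testing the same hypothesis many times.

\subsection{Dependence on graph topology}

Like QuTE, the cascade has familiar extremes.
\begin{itemize}
\item On the empty graph, it is the Bonferroni procedure.
\item On the complete graph, it is the step-down form of BH.
\end{itemize}
Far sparser graphs behave almost like the complete graph. For a $d$-regular graph, let $\Pi$ be the matrix that averages over closed neighborhoods, and let $\rho(G)$ be the operator norm of $\Pi-\mathbf{1}\mathbf{1}^\top/N$. For a random $d$-regular graph, $\rho(G)=O(d^{-1/2})$ whp~\cite{Fr}. The \emph{grid of range $r$} is the torus $(\mathbb Z/n\mathbb Z)^2$, with $N=n^2$, in which points at $\ell_\infty$ distance at most $r$ are joined.

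\begin{theorem}\label{thm:bh}
For every $\epsilon>0$ there are $\rho_0>0$ and $r_0<\infty$, not depending on $N$, such that the cascade attains power $\beta_\bh-\epsilon$
\begin{itemize}
\item[(a)] on every sequence of regular graphs with $\rho(G)\le\rho_0$, within $\log_2N+O(1)$ rounds;
\item[(b)] on the grids of any fixed range $r\ge r_0$.
\end{itemize}
\end{theorem}

See Appendix~\ref{app:bh} for the proof. It remains to ask how large the degree must be, and whether longer messages help.

\section{The invasion algorithm and the optimal power}\label{sec:inv}

Let $\eta<\alpha/3$ be the reciprocal of an integer, and let $\T=\{\eta,2\eta,\dots,1-\eta\}$. The \emph{key} of agent $j$ is
\[
K_j=\min\{t\in\T:\ P_j\le t\ \text{ or }\ P_j>1-\eta t\},
\]
with $\min\emptyset=\infty$. The agent is a \emph{decoy} if $P_j>1-\eta$. A few decoys will be rejected on purpose, and their number will estimate the number of false discoveries. Set
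\[
b=\log(1+\eta^2),\qquad \kappa=1-\frac{\log(1-\eta)}{b},\qquad
\omega=\frac{\eta}{\kappa+b^{-1}\log(1/\eta)},
\]
and note that $\kappa\eta\to1$ as $\eta\to0$. An agent is \emph{fresh} until it first sends or hears a message.

\begin{itemize}
\item \textbf{Seed}: Each agent with $P_j\le\eta/N$ rejects and is called a \emph{seed}. It does not transmit yet. Each seed independently becomes a \emph{candidate} with probability $\omega$.
\item \textbf{Invade}: The agents take turns in order of index. An agent who is a fresh candidate at its turn leads an invasion, whose cluster initially consists of the leader alone. Each new member of the cluster announces itself, and its fresh neighbors become \emph{followers} of this invasion and of no other. The cluster repeatedly \emph{recruits} the waiting follower with the smallest key. Ties go to the earlier follower, and then to the smaller index. The recruit rejects and joins the cluster.
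\item \textbf{Stop}: After $n$ recruits, of which $D$ are decoys, the invasion ends if $\kappa D>(\alpha-3\eta)n$ or if no waiting follower has a finite key.
\end{itemize}

The cluster finds each recruit by polling. For $t\in\T$ in increasing order, it calls the possible followers in tie-breaking order, asking each to join if its key is at most $t$. It stops at the first answer. Only the recruit replies, so the algorithm is silent. The members are connected and can coordinate the polls, so turns of a fixed length polynomial in $N$ suffice.

\begin{theorem}\label{thm:inv}
The invasion algorithm is valid for every $\eta$ and $N$.
\end{theorem}

The proof is in Appendix~\ref{app:inv}.

\subsection{Erd\H{o}s-R\'enyi random graphs}

For $c>0$, let $\theta(c)$ be the largest solution of $\theta=1-e^{-c\theta}$. This function is continuous, and is positive exactly when $c>1$.

\begin{theorem}\label{thm:er}
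Let $G$ be drawn from $G(N,\lambda/N)$ with $\lambda>0$ fixed, and put
\[
\beta^{\textnormal{silent}}=\theta(\lambda q_\alpha)\,\beta_\alpha .
\]
\begin{itemize}
\item[(a)] No valid silent algorithm attains any power greater than $\beta^{\textnormal{silent}}$.
\item[(b)] For every $\beta<\beta^{\textnormal{silent}}$, the invasion algorithm attains power $\beta$ once $\eta$ is small enough.
\end{itemize}
In particular, positive power is possible if and only if $\lambda q_\alpha>1$.
\end{theorem}

The oracle's discoveries induce a random graph of mean degree $\lambda q_\alpha$, and its giant component contains a fraction $\theta(\lambda q_\alpha)$ of them. This is the interpretation given in the introduction.

\subsection{Graphs of bounded degree}

One might hope to do better by designing the network and telling every agent its layout. For a given maximum degree, this does not move the threshold.

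\begin{theorem}\label{thm:deg}
Fix $\Delta\ge3$.
\begin{itemize}
\item[(a)] If $(\Delta-1)q_\alpha<1$, then no valid silent algorithm attains positive power on any sequence of graphs of maximum degree at most $\Delta$, even if all agents know the graph.
\item[(b)] If $(\Delta-1)q_\alpha>1$, then the invasion algorithm with small enough $\eta$ attains positive power on random $\Delta$-regular graphs.
\end{itemize}
\end{theorem}

Parts (a) of Theorems~\ref{thm:er} and~\ref{thm:deg} are proved in Appendix~\ref{app:upper}, and parts (b) in Appendix~\ref{app:lower}.

\section{An illustrative example}\label{sec:ex}

Take the parameters simulated in~\cite{qute}: $\alpha=0.2$, $\pi_0=0.7$ and a Gaussian shift $\mu=2$. Solving the defining equations gives $q_\alpha\approx0.27$, $\beta_\alpha\approx0.72$ and $\beta_\bh\approx0.61$. The critical mean degree is about $3.7$. At mean degrees $5$, $10$ and $20$, the optimal silent algorithm keeps about $46\%$, $91\%$ and $99.5\%$ of the oracle power. At mean degree $10$ it is therefore already more powerful than centralized BH. On the nearest-neighbor grid we have $3q_\alpha<1$, so no valid silent algorithm attains positive power.

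These numbers are limits, not simulation results. The invasion algorithm needs a great many seeds when $\eta$ is small, and its purpose is to show that the bounds are exact. The cascade is the natural choice for a network of moderate size.

\section{Some extensions}\label{sec:ext}

\paragraph{Connected signals.}
QuTE never rejects more than BH does~\cite{qute}, but the cascade can. Suppose the degrees are at most $\Delta$, and the non-nulls form a connected set of size $k$, with independent $p$-values drawn from $F_1$. If all of these are at most $\alpha/(\Delta+1)$ and one is at most $\alpha/N$, then the cascade finds the whole set. This fails with probability at most
\[
k\big(1-F_1(\tfrac{\alpha}{\Delta+1})\big)+\exp\big(-kF_1(\alpha/N)\big).
\]
Take $\Delta$ fixed, $k=\lceil N^{1/4}\rceil$, and a Gaussian shift $\sqrt{2s\log N}$ with $1/4<s<3/4$. The first term is $N^{1/4-s+o(1)}$, and $kF_1(\alpha/N)=N^{1/4-(1-\sqrt s)^2+o(1)}$. So whp the cascade finds every signal. BH has threshold $O_P(N^{-3/4})$ here and finds a vanishing fraction of them.

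\paragraph{Delays and dropped packets.}
The output of the cascade does not depend on the order in which messages arrive. Theorem~\ref{thm:cascade} also survives the failure of any set of links chosen independently of the $p$-values. The thresholds then remain monotone in $A$ and only become smaller, which is all that the proof needs.

\paragraph{Positive dependence.}
Unlike QuTE, the cascade does not control the FDR under positive regression dependence. Take $k$ disjoint paths, each consisting of a non-null with $P=0$ followed by $m$ nulls that share one uniform $p$-value, independently across paths. Each path is rejected in full with probability at least $\alpha/3$, so the FDR tends to one as $k,m\to\infty$. We have not determined the optimal silent power under positive dependence.

\appendix

\section{Proof of Theorem~\ref{thm:cascade}}\label{app:cascade}

Call a set $A$ closed if it contains every $j$ with $P_j\le\tau_j(A)$. The thresholds increase with $A$, so $\R$ is the smallest closed set. Fix a null $j$. Let $\R^-$ be the output when $j$ is forbidden to reject, and let $\R^+$ be the output when $P_j$ is replaced by $0$. Neither depends on $P_j$, and $\R^-\subseteq\R\subseteq\R\cup\{j\}\subseteq\R^+$.

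If $P_j>\tau_j(\R^-)$, then $\R^-$ is closed, so $j\notin\R$. If $j\in\R$, then $\R$ remains closed when $P_j$ is replaced by $0$, so $\R=\R^+$. By independence and super-uniformity,
\[
\EE{\frac{\One{j\in\R}}{\max(R,1)}}
\le\EE{\frac{\One{P_j\le\tau_j(\R^-)}}{|\R^+|}}
\le\EE{\frac{\tau_j(\R^-)}{|\R^+|}}
\le\EE{\frac{\tau_j(\R)}{|\R\cup\{j\}|}}.
\]
It now suffices to show that $\sum_{j=1}^N\tau_j(A)/|A\cup\{j\}|\le\alpha$ for every set $A$. For $A=\emptyset$ the sum equals $\alpha$. If $|A|=k\ge1$, then $1/|A\cup\{j\}|=(1+\One{j\in A}/k)/(k+1)$. Each $i\in A$ has at most $k-1$ neighbors in $A$, and $d_i+1\le N$. The sum is therefore at most
\[
\frac{\alpha}{k+1}\Big(1+\frac1N+\sum_{i\in A}\frac{d_i+1-1/k}{d_i+1}\Big)
\le\frac{\alpha}{k+1}\Big(1+\frac1N+k-\frac1N\Big)=\alpha .
\]

\section{A lemma on adaptive probing}

Both algorithms learn about a $p$-value by raising a level until its owner answers. Let the $P_j$ be independent, and let $K_j\in[0,\infty]$ and $W_j\ge0$ be functions of $P_j$. Each index has a \emph{level}, which starts at $-1$ and may be raised to values in a fixed finite subset of $[0,\infty)$. At each step, a prober uses what it has learned to choose an unresolved index $j$ and raise its level. If the new level is at least $K_j$, then $j$ is \emph{resolved} and $P_j$ is revealed. Otherwise the prober learns only that $K_j$ exceeds the level.

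\begin{lemma}\label{lem:probe}
Let $y\ge0$ be a deterministic function of the level, with $y(-1)=1$. Put $Y_j(t)=W_j$ if $K_j\le t$, and $Y_j(t)=y(t)$ otherwise. Suppose that $\EE{Y_j(t)}\le1$ for all $j$ and all levels $t$. Then for any prober and any $z>1$, with probability at least $1-1/z$ we have $\prod_jY_j(\textnormal{level of }j)\le z$ at all times.
\end{lemma}

\noindent\emph{Proof.}
We pass to Snell envelopes. Let $m_j(t)=\max_{u\ge t}\EE{Y_j(u)\mid K_j>t}$, where $u$ ranges over levels and conditional expectations given null events are set to zero. Let $M_j(t)=W_j$ if $K_j\le t$, and $M_j(t)=m_j(t)$ otherwise. Then $M_j(t)\ge Y_j(t)$ almost surely, and $M_j(-1)\le1$. If $t<t'$ and $u$ achieves the maximum in $m_j(t')$, then
\[
\EE{M_j(t')\mid K_j>t}=\EE{Y_j(u)\mid K_j>t}\le m_j(t).
\]
Given the history, an unresolved $P_j$ at level $t$ has its original law conditioned on $K_j>t$. Hence $\prod_jM_j(\text{level of }j)$ is a nonnegative supermartingale that starts at a value at most $1$. Ville's inequality gives the claim. \hfill$\square$

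\section{Proof of Theorem~\ref{thm:bh}}\label{app:bh}

We use two facts throughout: $NF(\alpha/N)\to\infty$, and $F(\alpha x)>x$ for $0<x<q_\bh$. Fix $q<q_\bh$ close to $q_\bh$.

\paragraph{Part (a).}
Apply Lemma~\ref{lem:probe} to the cascade, with $K_j=P_j$, $W_j=1/2$, and $y(t)=1+F(t)/2$ for $t\ge0$. Here $\EE{Y_j(t)}=1-F(t)^2/2\le1$. We have $\log(1+F/2)\ge F/3$ and $\log2<1$, and $|\R_1|\to\infty$ in probability. Taking logarithms in the lemma therefore shows that whp
\begin{equation}\label{eq:hazard}
\sum_{j\notin\R_{k+1}}F(\tau_j(\R_k))\le3|\R_{k+1}|\qquad\text{for all }k\ge1 .
\end{equation}
Write $A=\R_k$, $x=|A|/N$ and $u=\Pi\mathbf 1_A$. Then $\tau_j(A)\ge\alpha u_j$ for $j\notin A$, and
\[
\sum_ju_j=|A|,\qquad\sum_j(u_j-x)^2\le\rho_0^2|A|,\qquad\sum_ju_j^2\le(x+\rho_0^2)|A| .
\]

Choose $v\in(0,q)$ such that $F(\alpha w)\ge16w$ on $[0,v]$. Then $F(\alpha w)\ge16(w-w^2/v)$ on $[0,1]$. Require $\rho_0^2\le v/64$, and suppose that $0<x\le v/64$ and $|\R_{k+1}|\le2|A|$. Then $\sum_ju_j^2\le v|A|/32$, and Cauchy-Schwarz gives $\sum_{j\in\R_{k+1}}u_j\le|A|/4$. The left side of~\eqref{eq:hazard} is thus at least $16|A|(1-\frac14-\frac1{32})>6|A|$, a contradiction. So the number of rejections doubles in every round until $x>v/64$.

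Next choose $\zeta\in(0,v/64)$ such that $F(\alpha(x-\zeta))\ge x+3\zeta$ on $[v/64,q]$, and also require $\rho_0^2\le\zeta^3$. At most $\zeta N$ agents have $u_j<x-\zeta$. Every other agent with $P_j\le\alpha(x-\zeta)$ belongs to $\R_{k+1}$. Whp the empirical CDF of the $p$-values is uniformly within $\zeta$ of $F$, and then $x$ grows by at least $\zeta$ per round until it exceeds $q$. One round later, all but $\zeta N$ of the $p$-values below $\alpha(q-\zeta)$ have been rejected. The cascade thus attains power $F_1(\alpha(q-\zeta))-\zeta/\pi_1$, which exceeds $\beta_\bh-\epsilon$ for suitable $q$ and $\zeta$.

\paragraph{Part (b).}
Choose $m\ge4$ so large that $\alpha'=\alpha(1-2/m)$ satisfies $F(\alpha'q)>q$. Choose $v\in(0,q)$ with $F(\alpha v/(9m^2))\ge2v$. By concavity, there is $\zeta\in(0,v)$ with $F(\alpha'x)\ge x+2\zeta$ on $[v,q]$.

Let $B=(2r+1)^2$ be the size of a closed neighborhood. Cut each axis into intervals of length $\lfloor r/m\rfloor$ or $\lfloor r/m\rfloor+1$, and call their products \emph{cells}. For large $r$ the following hold.
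\begin{itemize}
\item Each cell has at least $B/(9m^2)$ agents.
\item Agents in the same cell, or in cells that share a side, are neighbors.
\item The cells contained in the closed neighborhood of an agent hold at least $(1-2/m)B$ agents. They lie within $\ell_\infty$ distance $2m$ of the agent's cell, counted in cells.
\end{itemize}

Call a cell \emph{good} if the empirical CDF of its $p$-values is at least $F-\zeta$ everywhere. Cells are good independently, with probability tending to one as $r\to\infty$. We use the following fact~\cite{DP}: for every $\delta>0$, in site percolation on a growing square with density close enough to one, whp some open cluster contains all but a fraction $\delta$ of the sites. So whp the largest side-connected cluster $\mathcal C$ of good cells misses a fraction of the cells that tends to zero as $r\to\infty$.

Call a cell a \emph{spark} if one of its $p$-values is at most $\alpha/N$ and all are at most $\alpha/B$. A spark is rejected in full, and it is good once $F(\alpha/B)\le\zeta$. Given the set of good cells, each of them is independently a spark with probability at least $c_rF(\alpha/N)$, where $c_r>0$ does not depend on $N$. Hence $\mathcal C$ contains a spark whp.

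Now consider the final rejection set. If a fraction at least $v$ of some cell is rejected, then every agent in a cell sharing a side with it has threshold at least $\alpha v/(9m^2)$. If that cell is good, its rejected fraction is at least $2v-\zeta\ge v$. So every cell of $\mathcal C$ has rejected fraction at least $v$.

Suppose next that all cells within distance $2m$ of a good cell have rejected fraction at least $x\in[v,q]$. Then its unrejected agents have threshold at least $\alpha'x$, so its own rejected fraction is at least $x+\zeta$. Iterating, every $p$-value below $\alpha'q$ is rejected in each cell farther than $2m(\lceil1/\zeta\rceil+1)$ from the complement of $\mathcal C$. Since $m$ and $\zeta$ do not depend on $r$, the other cells hold a fraction of the agents that tends to zero as $r\to\infty$. Finally, $F_1(\alpha'q)\to\beta_\bh$ as $q\uparrow q_\bh$ and $m\to\infty$.

\section{Proof of Theorem~\ref{thm:inv}}\label{app:inv}

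Condition on the coins and on the non-null $p$-values. Apply Lemma~\ref{lem:probe} to the nulls, with levels $\{0\}\cup\T$ and $y\equiv1$. For this purpose give each seed the key $0$ and $W_j=1$. For the other nulls, let $W_j=1-\eta$ if $j$ is a decoy, and $W_j=1+\eta^2$ if it is not. Then $Y_j(0)=1$, and for $t\in\T$ super-uniformity gives
\[
\EE{Y_j(t)}\le1+\eta^2\,\PP{P_j\le t}-\eta\,\PP{P_j>1-\eta t}\le1 .
\]
The prober first raises every level to $0$, which reveals the null seeds, and then follows the polls. A null that is not a seed is resolved exactly when it is recruited. Suppose that $D_0$ such recruits are decoys and $V'$ are not. With probability at least $1-1/z$ we have $(1+\eta^2)^{V'}(1-\eta)^{D_0}\le z$, that is,
\[
V'+D_0\le\kappa D_0+b^{-1}\log z .
\]

Each invasion ends with $\kappa D\le(\alpha-3\eta)n+\kappa$, and different invasions have disjoint sets of recruits. Let $I$ be the number of candidates and $V_0$ the number of null seeds. With probability at least $1-1/z$,
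\begin{equation}\label{eq:V}
V\le V_0+(\alpha-3\eta)R+\kappa I+b^{-1}\log z .
\end{equation}
Take $z=1/\eta$. We have $\PP{V_0>0}\le\eta$, and $V=0$ when $V_0=I=0$. So outside an event of probability at most $2\eta$,
\[
V\le(\alpha-3\eta)R+(\eta/\omega)I .
\]
Since $R$ is at least the number of seeds, $\EE{I/\max(R,1)}\le\omega$. Therefore $\fdr\le2\eta+(\alpha-3\eta)+\eta=\alpha$.

\section{Proof of Theorems~\ref{thm:er}(a) and~\ref{thm:deg}(a)}\label{app:upper}

Fix a valid silent algorithm. For Theorem~\ref{thm:deg}(a), fix the graphs as well. The \emph{data} of an agent are its $p$-value and its coins.

\paragraph{Few agents act unprompted.}
Let $Z$ be the set of agents who would eventually reject if they never heard a message. Whether $j\in Z$ depends only on the data of $j$. Let $s_j$ be the probability of this event when $P_j$ is uniform. If $Z\ne\emptyset$, then somebody rejects. Validity under the global null thus gives $\prod_j(1-s_j)\ge1-\alpha$, and so $\sum_js_j\le-\log(1-\alpha)$. Since $f$ is nonincreasing, $\PP{j\in Z}\le F(s_j)$ in the two-group model. By concavity,
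\[
\EE{|Z|}\le NF\big(-\log(1-\alpha)/N\big)=o(N).
\]

\paragraph{The listeners are a fair sample.}
Let $\LL$ consist of $Z$ and all neighbors of $\R$, and let $L=|\LL|$. Then $\R\subseteq\LL$. Condition on the graph, on $Z$ and on the data of $Z$. Run the algorithm, revealing the data of any other agent when one of its neighbors first rejects. An unrevealed agent has heard nothing and is not in $Z$, so it has done nothing. Hence the next agent to be revealed is determined by the data revealed so far, and its data have their original law conditioned on $j\notin Z$. This law is within $\PP{j\in Z}$ of the original in total variation. For any fixed $h:[0,1]\to[0,1]$, centering the terms $h(P_j)$ gives a martingale with variance at most $N$. Therefore
\begin{equation}\label{eq:fair}
\sum_{j\in\LL}h(P_j)=L\,\EE{h(P_1)}+o_P(N).
\end{equation}

\paragraph{Discoveries are limited by listeners.}
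Let $\ell(p)=\pi_0/f(p)\le1$. Given the graph and all the data, the hypotheses are independently null with probabilities $\ell(P_j)$. Thus $V=\sum_{j\in\R}\ell(P_j)+o_P(N)$.

Fix $a\in(\alpha,\pi_0)$ and put $c=\ell(t_a)$. The function $\ell$ is nondecreasing, $\ell(0+)=0$, and $\EE{\ell(P_1)\mid P_1\le t_a}=a$. It follows that $c>a$ and $\EE{(c-\ell(P_1))_+}=(c-a)q_a$. By~\eqref{eq:fair},
\[
cR-V\le\sum_{j\in\LL}(c-\ell(P_j))_++o_P(N)=(c-a)q_aL+o_P(N).
\]
Let $E$ be the event $\{V\le aR\}$. Validity and Markov's inequality give $\PP{E}\ge1-\alpha/a>0$. On $E$ we have $cR-V\ge(c-a)R$. Using also $R-V=(cR-V)+(1-c)R$, we obtain, on $E$,
\begin{equation}\label{eq:RL}
R\le q_aL+o_P(N),\qquad R-V\le\pi_1\beta_aL+o_P(N).
\end{equation}

\paragraph{Listeners are limited by discoveries.}
Let $G$ be drawn from $G(N,\lambda/N)$. This time condition on all the data, and reveal the edges at an agent when it rejects, ordering simultaneous rejections by index. The edges from the $n$th rejecting agent to the agents not yet in $\LL$ have not been examined. We may therefore read them from row $n$ of an array of independent Bernoulli$(\lambda/N)$ variables, with one column per agent. Then $L-|Z|$ is at most the number of columns with a one in their first $R$ rows. The Dvoretzky-Kiefer-Wolfowitz inequality, applied to the position of the first one in each column, gives
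\[
L/N\le1-e^{-\lambda R/N}+o_P(1).
\]
On $E$, it follows from~\eqref{eq:RL} that $L/N\le1-e^{-\lambda q_aL/N}+o_P(1)$, and hence that $L/N\le\theta(\lambda q_a)+o_P(1)$. Since $\PP{E}$ is bounded away from zero, \eqref{eq:RL} shows that any attained power is at most $\theta(\lambda q_a)\beta_a$. Letting $a\downarrow\alpha$ proves Theorem~\ref{thm:er}(a).

Now let the degrees be at most $\Delta$. A connected set of $k$ agents spans at least $k-1$ edges, so together with its neighbors it has at most $(\Delta-1)k+2$ agents. In each connected component of $\R$, an agent who rejects first belongs to $Z$. Hence $L\le(\Delta-1)R+3|Z|$. Choose $a>\alpha$ with $(\Delta-1)q_a<1$. Then~\eqref{eq:RL} forces $R=o_P(N)$ on $E$, which proves Theorem~\ref{thm:deg}(a).

\section{Proof of Theorems~\ref{thm:er}(b) and~\ref{thm:deg}(b)}\label{app:lower}

There are $o_P(N)$ seeds, so~\eqref{eq:V} gives $V\le\alpha R+o_P(N)$. Given $x>0$, call an invasion \emph{successful} if it makes at least $n^*=\lfloor xN\rfloor$ recruits. If some invasion is successful whp, then the algorithm attains power $(1-\alpha)x/\pi_1$.

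\paragraph{Choice of constants.}
For Theorem~\ref{thm:er}(b) we may assume $\lambda q_\alpha>1$. Take any $q\in(1/\lambda,q_\alpha)$ and any $x\in(0,q\,\theta(\lambda q))$, so that
\begin{equation}\label{eq:x}
q(1-e^{-\lambda x})>x .
\end{equation}
Such choices bring $(1-\alpha)x/\pi_1$ arbitrarily close to $\beta^{\textnormal{silent}}$.

For Theorem~\ref{thm:deg}(b), take $q<q_\alpha$ and $g$ with $1/q<g<\Delta-1$. By~\cite[Theorem 4.16]{HLW}, there is $x>0$ such that whp, in a random $\Delta$-regular graph, every set $S$ with $|S|\le2xN$ has a closed neighborhood of size at least $g|S|$. Condition on such a graph.

In both cases, choose $\bar t<t_\alpha$ with $F(\bar t)>q$, and choose $a$ with $\pi_0\bar t/F(\bar t)<a<\alpha$. Let $t$ be the largest point of $\T$ not exceeding $\bar t$. For small $\eta$ we have $F(t)>q$ and $a<\alpha-3\eta$. Since $\kappa\eta\to1$, $f(1-)=\pi_0$ and $F(u)/u$ is decreasing, for small $\eta$ we also have
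\[
\kappa\big(1-F(1-\eta u)\big)\le\kappa\eta f(1-\eta)\,u<aF(u)\qquad\text{for all }u\in\T,\ u\le t .
\]
Fix such an $\eta$. Call $j$ \emph{low} if $K_j\le t$, and put $\xi_j=\kappa\One{j\text{ is a decoy}}-a$. The last display gives $\EE{\xi_j\One{K_j\le u}}<0$ for $u\le t$. So there are $\gamma>0$ and $q'>q$ such that
\begin{equation}\label{eq:low}
\PP{j\text{ is low}}>q',\qquad\EE{e^{\gamma\xi_j\One{K_j\le u}}}<1\quad\text{for all }u\in\T,\ u\le t .
\end{equation}

\paragraph{The state at the start of an invasion.}
At the turn of a fresh agent, reveal only whether it is a candidate. Reveal the edges at an agent when it joins a cluster, and its data when it becomes a follower. At the start of an invasion, the $p$-values of the fresh agents other than the leader are then independent. Each has been conditioned at most on an event of probability $1-o(1)$, so~\eqref{eq:low} still holds for large $N$. We condition on this history.

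In the regular case, the \emph{environment} of the invasion is the graph. In the Erd\H{o}s-R\'enyi case, it is an array of independent Bernoulli$(\lambda/N)$ variables. Row $n\ge0$ of the array supplies the edges from the $n$th recruit to the agents that are still fresh, with the leader counted as recruit $0$. In both cases the environment is independent of the fresh $p$-values.

Let $L_n$ be the number of followers, recruited or waiting, after $n$ recruits. Call the environment \emph{$m$-rich} if $L_n>n/q$ for all $m\le n\le n^*$, whichever followers are recruited. Below, $c$, $C$ and the implied constants are positive and do not depend on $m$ or $N$.

\paragraph{Step 1: in an $m$-rich environment, the invasion stops with $Cm\le n<n^*$ with probability $O(e^{-cm})$.}
Each successive follower is low with conditional probability at least $q'$. By a Chernoff bound, the probability that there are $\lceil n/q\rceil$ followers and at most $n$ of the first $\lceil n/q\rceil$ are low is at most $e^{-cn}$. Sum this over $n\ge m$. Outside an event of probability $O(e^{-cm})$, a low follower is waiting at every stage $n\in[m,n^*]$ that is reached. Up to stage $n^*$, all recruits after the first $m$ are then low.

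Apply Lemma~\ref{lem:probe} to the polls, with $y\equiv1$, $W_j=e^{\gamma\xi_j}$ for low $j$, and $W_j=1$ otherwise. Its hypothesis follows from~\eqref{eq:low}. Outside an event of probability $e^{-\gamma am}$, the sum of $\xi_j$ over the low recruits never exceeds $am$.

When neither exceptional event occurs, the sum of $\xi_j$ over all recruits, which is $\kappa D-an$, stays below $(a+\kappa)m$. Since $a<\alpha-3\eta$, neither stopping condition can hold for $Cm\le n<n^*$, where $C=(a+\kappa)/(\alpha-3\eta-a)>1$.

\paragraph{Step 2: in a $0$-rich environment, the success probability is bounded below.}
List the first $m$ agents who would be recruited if followers were simply taken in tie-breaking order. They exist because $L_n>n$, and they are determined by the environment. With probability at least $(F(\eta)/2)^m$, all of them have $P_j\le\eta$. Condition on this event. These agents have the smallest possible key and are not decoys, so they are in fact the first $m$ recruits. They contribute $-am$ to the sum of the $\xi_j$.

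The laws of the other $p$-values are unchanged. Repeat Step 1, applying the lemma to the other agents only. With conditional probability $1-O(e^{-cm})$, a low follower is always waiting and $\kappa D-an\le-am+am=0$ at all stages up to $n^*$. The invasion is then successful. A large fixed $m$ gives the claim.

\paragraph{Step 3: the environment is rich.}
Suppose that earlier invasions have used at most $M$ agents as leaders or followers, where $M$ is fixed.

In the Erd\H{o}s-R\'enyi case, let $L_n'\le L_n$ count the fresh agents, other than the leader, with a one in rows $1,\dots,n$. It is binomial with mean at least $(N-M-1)(1-e^{-\lambda n/N})$. By~\eqref{eq:x} and concavity, there is a fixed $\delta>0$ such that, for large $N$, this mean is at least $(1+\delta)n/q$ for all $n\le n^*$. A Chernoff bound shows that $L_n'>n/q$ for all $n\in[m,n^*]$ with probability $1-O(e^{-cm})$, and then the environment is $m$-rich. It is $0$-rich if also $L_0>m/q$. This last event is independent of $(L'_n)$ and has a positive limiting probability. So the environment is $0$-rich with a probability whose limit inferior is bounded below, uniformly in $M$.

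In the regular case, $L_n\ge g(n+1)-1-M$, which exceeds $n/q$ once $n\ge m_0=M/(g-1/q)$. Only boundedly many agents lie within distance $m_0+1$ of a used agent, and each is a candidate with probability $o(1)$. So whp the new leader is not one of them. For $n<m_0$ the cluster then has no used neighbor, and $L_n\ge g(n+1)-1>n/q$. Thus the environment is $0$-rich whp.

\paragraph{Step 4: some invasion is successful.}
By Steps 1--3, there is $c_0>0$ with the following property. An invasion that starts when $O_P(1)$ agents have been used is successful with conditional probability at least $c_0-o_P(1)$. If it is not successful, it makes $O_P(1)$ recruits and so uses $O_P(1)$ further agents.

Each fresh agent whose turn has not yet come is a candidate with probability $\omega F(\eta/N)$, and $NF(\eta/N)\to\infty$. So the first invasion, and the next one after each failure, begins within $o_P(N)$ turns. By induction, for every fixed $k$, the probability that no invasion is successful is at most $(1-c_0)^k+o(1)$. Letting $k\to\infty$ completes the proof.

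\end{document}
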